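# Exceptional Sets for Semiregularity and for the Coincidence of Subdifferentials of a Difference of Convex Functions

Claude

*Autonomous unpublished manuscript*

We determine how large the exceptional sets can be in Polovinkin's criteria for the coincidence of the Clarke and Michel–Penot subdifferentials. A subset of $\mathbb R^n$, $n\geqslant2$, is the set where some convex function fails to be semiregular if and only if it is $F_\sigma$, is covered by countably many d.c. hypersurfaces, and contains no open piece of a hyperplane. Every Banach space containing $\ell^1(\Gamma)$, with $\Gamma$ uncountable, carries a nowhere semiregular Lipschitz convex function. Nevertheless, on every space $C(K)$, including $\ell^\infty$ and $L^\infty$, the two subdifferentials of any difference of continuous convex functions coincide on a residual set. On $\ell^1(\Gamma)$ itself they can differ at every point.

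Keywords: Convex function, d.c. function, semiregular function, Clarke subdifferential, Michel–Penot subdifferential, residual set

2020 Mathematics Subject Classification: Primary 49J52; Secondary 26B25, 46G05

## 1. Introduction

Let $f=f_1-f_2$ be a *d.c. function*, that is, a difference of two continuous convex functions on a Banach space. Its Michel–Penot subdifferential [6] is determined by the directional derivatives at one point, whereas its Clarke subdifferential [2] depends on a whole neighborhood. E. S. Polovinkin [11, Theorems 4.2, 5.2, 5.3] proved that the two coincide wherever one of $f_1,f_2$ is Gateaux differentiable, and wherever $f$ is *semiregular*, in particular where both $f_1$ and $f_2$ are. He also presented G. M. Ivanov's example of a convex function of two variables which is not semiregular along arcs of a circle. We ask on which sets the hypothesis of semiregularity can fail, and whether the conclusion can fail everywhere.

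In $\mathbb R^n$ we answer the first question completely. L. Zajíček [14] showed that the nondifferentiability set of a convex function is covered by countably many d.c. hypersurfaces, and D. Pavlica [7] that every $F_\sigma$ subset of $\mathbb R^n$ with such a covering occurs. Theorem 4.6 refines this by describing all possible *pairs* consisting of the nondifferentiability set and the set where semiregularity fails. In particular, outside countably many hyperplanes semiregularity gives nothing beyond strict differentiability (Theorem 3.2). In separable Banach spaces we describe the exceptional sets of type $F_\sigma$ (Theorem 4.5). In infinite dimensions other exceptional sets also occur (Example 6.1).

For the second question, J. R. Giles and S. Sciffer [4] proved that on a separable space the upper Dini and Clarke derivatives of a locally Lipschitz function agree on a residual set. Hence so do the two subdifferentials. For d.c. functions the same follows from Polovinkin's first criterion whenever continuous convex functions are generically Gateaux differentiable. Neither argument applies to $\ell^\infty$, $L^\infty[0,1]$ or nonseparable $\ell^1(\Gamma)$, and we show that semiregularity too can fail everywhere in these spaces (Example 6.2).

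The conclusion, however, distinguishes between them. It holds on a residual set in every $C(K)$ (Theorem 5.3), but may hold nowhere in $\ell^1(\Gamma)$, even for an everywhere Gateaux differentiable d.c. function (Example 6.3). For failure at a single point, such a function was found by Pavlica [8]. Together these results settle the second question for all spaces $C(K)$ and $L^p(\mu)$ (Corollary 6.4).

## 2. Subdifferentials and semiregular functions

Let $X$ be a real Banach space and $f:X\to\mathbb R$ a locally Lipschitz function. We write $B_r(x)$ for an open ball, $\varrho(x,A)$ for the distance to a set, and $\operatorname{Lip}$ for the Lipschitz constant. If all one-sided directional derivatives exist at $x$, we put
$$f_x(u)\doteq f'(x,u),\qquad \varphi_x(z)\doteq f(z)-f(x)-f_x(z-x).$$
The Clarke derivative is
$$D_Cf(x)(u)\doteq\limsup_{z\to x,\ \lambda\downarrow0}\lambda^{-1}(f(z+\lambda u)-f(z)).$$
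When $f_x$ exists, the Michel–Penot derivative is given by [11, Lemma 4.1]:
$$D_{MP}f(x)(u)=\sup_{w\in X}\,(f_x(w+u)-f_x(w)).\tag{1}$$
These are the support functions of the subdifferentials $\partial_Cf(x)\supset\partial_{MP}f(x)$.

**Definition 2.1** ([11]). The function $f$ is *semiregular* at $x$ if $f_x$ exists and $D_C\varphi_x(x)(u)=0$ for all $u\in X$.

Let $N(f)$ be the set of points where $f$ is not semiregular, and $S(f)$ the set where $\partial_Cf$ is not a singleton. Then $N(f)\subset S(f)$. For convex $f$, the set $S(f)$ consists of the points of Gateaux nondifferentiability.

For convex $f$, the set $N(f)$ is exactly where the conclusion of [11, Theorem 5.2] can be lost. Indeed, if $x\in N(f)$, then subtracting the convex function $f_x(\cdot-x)$, which is semiregular at $x$, gives a function whose two subdifferentials at $x$ differ. Compare the closing remark of [11].

The functions semiregular at $x$ form a linear space. It contains every Lipschitz function for which $f(x+\cdot)-f(x)$ is positively homogeneous near $0$. It is closed under convergent series with summable Lipschitz constants, because $\operatorname{Lip}\varphi_x\leqslant2\operatorname{Lip}f$. Semiregularity also passes to restrictions to affine subspaces through $x$. Finally, if a convex $f$ is semiregular at $x$, then the equalities $D_C\varphi_x(x)(\pm u)=0$ give
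$$\lim_{z\to x}\varphi_x'(z,u)=0\qquad\forall u\in X.\tag{2}$$

For a convex function $g$ put $J_e(g,z)\doteq g'(z,e)+g'(z,-e)\geqslant0$. The next lemma gives an obstruction to semiregularity which no convex summand can remove.

**Lemma 2.2.** *Let $g,r$ be continuous convex functions and $x,v,e\in X$. Suppose that $J_e(g_x,v)>0$, while $J_e(g,x+t_kv)=0$ for some sequence $t_k\downarrow0$. Then $f\doteq g+r$ is not semiregular at $x$.*

*Proof.* By convexity, for $t,\lambda>0$,
$$J_e(r,x+tv)\leqslant\frac{r(x+t(v+\lambda e))+r(x+t(v-\lambda e))-2r(x+tv)}{t\lambda}.$$
Letting $t\downarrow0$ and then $\lambda\downarrow0$, we get $\limsup_{t\downarrow0}J_e(r,x+tv)\leqslant J_e(r_x,v)$. At $z_k\doteq x+t_kv$ the homogeneity of $f_x$ gives
$$\varphi_x'(z_k,e)+\varphi_x'(z_k,-e)=J_e(r,z_k)-J_e(r_x,v)-J_e(g_x,v).$$
The upper limit of the right side is negative, so (2) fails. □

## 3. Points of semiregularity in finite dimensions

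In this section $X=\mathbb R^n$, and $f$ is any locally Lipschitz function. The argument is a form of Federer's dimension reduction [3]. Put
$$\operatorname{lip}(f,x)\doteq\lim_{r\downarrow0}\operatorname{Lip}(f|_{B_r(x)})=\max\{\|p\|\mid p\in\partial_Cf(x)\}.$$
Let $\mathcal H$ be the Banach space of Lipschitz positively homogeneous functions, with norm $\operatorname{Lip}g=\operatorname{lip}(g,0)$, and let
$$\sigma(x)\doteq\inf_{g\in\mathcal H}\operatorname{lip}(f-g(\cdot-x),x).$$
Then $f$ is semiregular at $x$ if and only if $\sigma(x)=0$. Indeed, if $\sigma(x)=0$, a minimizing sequence is Cauchy in $\mathcal H$. Its limit attains the infimum and therefore equals $f_x$. The converse is clear. At such a point $\partial_Cf(x)=\partial_Cf_x(0)$.

For a Lipschitz function $g$ and a linear subspace $V$ define
$$m(g,V)\doteq\sup_{v\in V}\operatorname{Lip}(g(\cdot+v)-g).$$
This is a seminorm in $g$, bounded by $2\operatorname{Lip}g$.

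**Lemma 3.1.** *Let $f$ be semiregular at $z$, and let $m(f_z,V)<\delta$. Then there is an open ball $B$ centered at $z$ such that:*

(a) *$\operatorname{lip}(f-f_z(\cdot-x),x)<\delta$ for all $x\in B\cap(z+V)$;*

(b) *$m(f_x,V+\mathbb R(x-z))<\delta$ for all $x\in B$ at which $f_x$ exists.*

*Moreover, the width of $\partial_Cf(z)$ in the direction of any unit vector of $V$ is less than $2\delta$.*

*Proof.* Choose $\varepsilon>0$ with $m(f_z,V)+2\varepsilon<\delta$, and a ball $B$ on which $\varphi_z$ is $\varepsilon$-Lipschitz. Statement (a) follows from
$$f(y)-f_z(y-x)=f(z)+\varphi_z(y)+\bigl(f_z(y-z)-f_z(y-x)\bigr).$$

Fix $w\in\mathbb R^n$. Along some sequence $t\to+\infty$ the functions $f_z(\cdot+tw)-f_z(tw)$ converge locally uniformly to a function $G$. For $s\in\mathbb R$ and large $t$,
$$f_z(y+(s+t)w)-f_z((s+t)w)=\tfrac{s+t}{t}\Bigl(f_z\bigl(\tfrac{t}{s+t}y+tw\bigr)-f_z(tw)\Bigr).$$
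In the limit we obtain $G(y+sw)=G(y)+sf_z(w)$. Consequently
$$m(G,V+\mathbb Rw)=m(G,V)\leqslant m(f_z,V).$$

For (b) take $w=x-z$. The identity
$$t\bigl(f(x+y/t)-f(x)\bigr)=f_z(y+tw)-f_z(tw)+t\bigl(\varphi_z(x+y/t)-\varphi_z(x)\bigr)$$
shows that $\operatorname{Lip}(f_x-G)\leqslant\varepsilon$, which proves (b).

If instead $w$ is a unit vector of $V$, then $\operatorname{Lip}(G-f_z)\leqslant m(f_z,V)$. So all difference quotients of $f_z$ in the direction $w$ lie within $m(f_z,V)<\delta$ of $f_z(w)$. This proves the last statement. □

Below, simplices are closed, points count as simplices, and countable families may be finite or empty.

**Theorem 3.2.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Then:*

(a) *$N(f)$ is an $F_\sigma$ set;*

(b) *$S(f)$ is the union of $N(f)$ and countably many simplices of dimension less than $n$;*

(c) *for $1\leqslant d\leqslant n$, the points $x\notin N(f)$ with $\dim\partial_Cf(x)\geqslant d$ are covered by countably many affine subspaces of dimension $n-d$.*

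*Proof.* Let $R\doteq\mathbb R^n\setminus N(f)$ and fix $\delta>0$. For $z\in R$ choose a subspace $V_z$ of the largest dimension with $m(f_z,V_z)<\delta$. Let $B_z$ be the ball from Lemma 3.1, and put
$$\Delta_z\doteq B_z\cap(z+V_z),\qquad R_k\doteq\{z\in R\mid\dim V_z=k\}.$$
By Lemma 3.1(b) and maximality, $R_k\cap B_z\subset\Delta_z$ for $z\in R_k$. Hence
$$\overline{R_k}\cap B_z\subset\Delta_z\qquad\forall z\in R_k.\tag{3}$$
The set
$$\bigcup_{k=0}^n\Bigl(\overline{R_k}\cap\bigcup_{z\in R_k}B_z\Bigr)$$
is of type $G_\delta$ and contains $R$. By (3) and Lemma 3.1(a), $\sigma<\delta$ on it. The intersection of these sets over $\delta=1,\frac12,\frac13,\dots$ is $R$, which proves (a).

Let $R_{k,d}$ consist of those $z\in R_k$ for which $\partial_Cf(z)$ contains a closed $d$-dimensional ball of radius $\delta$. For such $z$, the width estimate shows that $V_z$ contains no nonzero vector parallel to this ball. Thus $k\leqslant n-d$. By (3) and the Lindelöf property, countably many sets $\Delta_z$ with $z\in R_{k,d}$ cover $R_{k,d}$. Taking all $k$ and all $\delta=1/j$ proves (c).

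Finally, let $z\in R_{k,1}$ and $x\in\Delta_z$. By Lemma 3.1(a) and Clarke's sum rule,
$$\partial_Cf(z)=\partial_Cf_z(0)\subset\partial_Cf(x)+B_\delta(0).$$
The left side contains a closed segment of length $2\delta$, so $\partial_Cf(x)$ is not a singleton. Thus $S(f)\setminus N(f)$ is covered by countably many sets $\Delta_z\subset S(f)$. Each is a countable union of simplices of dimension less than $n$, which proves (b). □

For instance, *any* locally Lipschitz function on the plane which is nondifferentiable along a circle fails to be semiregular at all but countably many points of that circle.

## 4. Convex functions with a prescribed exceptional set

In this section $X$ is separable and $\dim X\geqslant2$. A *d.c. hypersurface* is a set
$$\Sigma=\{y+h(y)e\mid y\in Y\},\tag{4}$$
where $Y$ is a closed subspace, $X=Y\oplus\mathbb Re$, $e\ne0$, and $h=h_1-h_2$ with $h_1,h_2$ convex and Lipschitz on $Y$. Zajíček's theorem [14] states that $S(f)$ is covered by countably many d.c. hypersurfaces for every continuous convex $f$ on $X$.

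**Definition 4.1.** A *flat piece* is a nonempty relatively open subset of a closed affine hyperplane. A set is *admissible* if it is $F_\sigma$, is covered by countably many d.c. hypersurfaces, and contains no flat piece.

**Lemma 4.2.** *If $f$ is continuous and convex, then $N(f)\cap H$ is meager in $H$ for every closed affine hyperplane $H$.*

*Proof.* We may assume that $0\in H$ and $X=H\oplus\mathbb Re$. The functions $a_\pm(y)\doteq f'(y,\pm e)$ on $H$ are upper semicontinuous, hence continuous at the points of a residual subset of $H$. By Mazur's theorem [10], $f|_H$ is Gateaux differentiable on a residual subset. Take a point with all these properties and move it to $0$.

All subgradients of $f$ at $0$ have the same restriction $p$ to $H$. Therefore
$$f_0(y+te)=\langle p,y\rangle+a_+(0)\max\{t,0\}+a_-(0)\max\{-t,0\}.$$
For $u\in H$ we get $D_C\varphi_0(0)(u)=f'(0,u)-\langle p,u\rangle=0$.

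For $t>0$ we have
$$\varphi_0'(y+te,e)=f'(y+te,e)-a_+(0)\geqslant a_+(y)-a_+(0).$$
By the continuity of $a_+$ at $0$ and the upper semicontinuity of $f'(\cdot,e)$, the left side tends to zero as $(y,t)\to0$. The same argument applies for $t<0$ with the direction $-e$. Integrating along lines parallel to $e$ gives $D_C\varphi_0(0)(\pm e)=0$. By sublinearity $D_C\varphi_0(0)\equiv0$. □

The next proof uses gluing by regularized maxima, which goes back to Richberg [13]. For its use with convex functions see [1].

**Lemma 4.3.** *Let $q$ be a Lipschitz convex function and $F$ a nonempty proper closed subset of $X$. There is a Lipschitz convex function $g$, Gateaux differentiable outside $F$, such that $g-q$ is Gateaux differentiable at every point of $F$.*

*Proof.* In this proof "smooth" means Gateaux differentiable. Since $X$ is separable, we may renorm it so that the dual norm is strictly convex. Infimal convolution with $\|\cdot\|^2/(2\lambda)$ then approximates any $L$-Lipschitz convex function uniformly by $L$-Lipschitz convex functions. These are smooth, since their conjugates are strictly convex on their domains.

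Cover $X\setminus F$ by balls $B_k\doteq B_{r_k}(x_k)$, $k\geqslant1$, with $r_k\leqslant1$ and $\varrho(x_k,F)\geqslant3r_k$. Put $\delta_k\doteq2^{-k}r_k^2$ and $L\doteq\operatorname{Lip}q$. Choose smooth convex functions $q_k,n_k$ with Lipschitz constants at most $L$ and $1/r_k$, respectively, such that
$$|q_k-q|\leqslant\delta_k,\qquad\bigl|n_k-\|\cdot-x_k\|/r_k\bigr|\leqslant1/10.$$
The functions $u_k\doteq q_k+\delta_k(15-10n_k)$ satisfy
$$u_k\geqslant q+3\delta_k\ \text{ on }B_k,\qquad u_k\leqslant q-3\delta_k\ \text{ off }B_{2r_k}(x_k),\qquad u_k\leqslant q+17\delta_k\ \text{ on }X.\tag{5}$$
The function $c\doteq\sum_k10\delta_k(n_k-n_k(0))$ is smooth, convex and $10$-Lipschitz. Each $u_k+c$ is smooth, convex and $(L+10)$-Lipschitz.

Let $\theta_k$ be a convex $C^1$ function on $\mathbb R$ equal to $|s|$ for $|s|\geqslant\delta_k$, and put
$$M_k(a,b)\doteq\tfrac12(a+b+\theta_k(a-b)).$$
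This function is convex and nondecreasing in both variables, and $M_k(a+s,b+s)=M_k(a,b)+s$. Also
$$\max\{a,b\}\leqslant M_k(a,b)\leqslant\max\{a,b+\delta_k\}.$$
Define $G_1\doteq u_1$ and $G_k\doteq M_k(G_{k-1},u_k)$. By induction, $G_k+c$ is smooth, convex and $(L+10)$-Lipschitz. The sequence $G_k$ increases to a function $G$ with
$$\sup_ku_k\leqslant G\leqslant\sup_k(u_k+\delta_k).\tag{6}$$
Put $g\doteq\max\{G,q\}+c$. This function is convex and Lipschitz.

If $k>j$ and $6\delta_k\leqslant\delta_j$, then (5) gives $G_{k-1}\geqslant u_k+\delta_k$ on $B_j$, so $G_k=G_{k-1}$ there. Thus the sequence stabilizes on $B_j$, where also $G>q$. Hence $g$ is smooth outside $F$.

On $B_{2r_k}(x_k)$ we have $\delta_k\leqslant\varrho(\cdot,F)^2$. So (5) and (6) give
$$0\leqslant g-q-c\leqslant18\,\varrho(\cdot,F)^2,$$
which proves the last assertion. □

For a point $x=y+h(y)e$ of the hypersurface (4), we call the vectors $w+h'(y,w)e$, $w\in Y$, *tangent* to $\Sigma$ at $x$.

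**Lemma 4.4.** *An admissible set $N$ is a countable union of closed sets $F_j$, contained in d.c. hypersurfaces $\Sigma_j$, with the following property. For each $x\in N$ there are an index $j$ with $x\in F_j$ and a vector $v$ tangent to $\Sigma_j$ at $x$ such that $x+tv\notin F_j$ for some arbitrarily small $t>0$.*

*Proof.* It suffices to treat a closed set $F$ without flat pieces which lies in one hypersurface (4). Thus $F$ is the graph of $h$ over a closed set $K\subset Y$. Consider the closed set
$$Z\doteq\{(y,w)\in Y\times Y\mid[y,y+w]\subset K\text{ and }h\text{ is affine on }[y,y+w]\}.$$

We claim that $Z$ has empty interior. Otherwise there are open balls $U,U'\subset K$ such that $h(a)+h(b)=2h(\frac{a+b}2)$ for all $a\in U$, $b\in U'$. Let $b$ be the center of $U'$, and shrink $U$ until its diameter is less than the radius of $U'$. Then
$$h(a')-h(a)=h(b)-h(b+a-a')\qquad\forall a,a'\in U.$$
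The increment depends only on $a'-a$, so $h$ is midpoint affine on $U$, and by continuity affine. This gives a flat piece in $F$, a contradiction.

Let $\{W_i\}$ be a countable base of nonempty open subsets of $Y$. The sets $K_i\doteq\{y\mid\{y\}\times W_i\subset Z\}$ are closed, nowhere dense in $Y$, and contained in $K$. Our family consists of $F$ and the graphs of $h$ over the $K_i$.

Let $x=y+h(y)e\in F$. If $y\in K_i$ for some $i$, Baire's theorem gives $w$ with $y+w/k\notin K_i$ for all $k\in\mathbb N$. The corresponding tangent vector works for the graph over $K_i$.

Otherwise the section $\{w\mid(y,w)\in Z\}$ is nowhere dense, so there is $w$ with $(y,w/k)\notin Z$ for all $k$. Let $v\doteq w+h'(y,w)e$. If $x+tv$ belonged to $F$ for all small $t>0$, then $(y,w/k)$ would belong to $Z$ for large $k$. So $v$ works for $F$. □

**Theorem 4.5.** *Let $X$ be a separable Banach space, $\dim X\geqslant2$. For an $F_\sigma$ set $N\subset X$ the following are equivalent:*

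(a) *$N=N(f)$ for some d.c. function $f$;*

(b) *$N$ is admissible;*

(c) *$N=N(f)=S(f)$ for some Lipschitz convex function $f$.*

*Proof.* Clearly (c) implies (a). Since $N(f_1-f_2)\subset N(f_1)\cup N(f_2)$, Zajíček's theorem and Lemma 4.2 show that (a) implies (b).

Assume (b), and take the nonempty sets $F_j\subset\Sigma_j$ from Lemma 4.4. Writing $\Sigma_j$ in the form (4), define the Lipschitz convex function
$$q_j(y+te)\doteq\max\{t+h_2(y),h_1(y)\}=h_1(y)+\max\{t-h(y),0\}.$$
At $x=y+h(y)e$ its directional derivative is
$$(q_j)_x(w+se)=h_1'(y,w)+\max\{s-h'(y,w),0\}.$$
Hence $J_e((q_j)_x,v)=1$ for every tangent vector $v$.

Apply Lemma 4.3 to $q_j$ and $F_j$ to obtain $g_j$. Choose $c_j>0$ with $\sum c_j\operatorname{Lip}g_j<\infty$ and put
$$f\doteq\sum_jc_j(g_j-g_j(0)).$$
This function is convex, Lipschitz, and Gateaux differentiable outside $N$.

For $x\in N$ choose $j$ and $v$ by Lemma 4.4. Since $(g_j)_x-(q_j)_x$ is linear, $J_e((g_j)_x,v)=1$. On the other hand, $g_j$ is differentiable at points $x+t_kv$ with $t_k\downarrow0$. Lemma 2.2, applied to $c_jg_j$ and the rest of the series, gives $x\in N(f)$. Thus $N\subset N(f)\subset S(f)\subset N$. □

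**Theorem 4.6.** *For sets $N,S\subset\mathbb R^n$, $n\geqslant2$, the following are equivalent:*

(a) *$N=N(f)$ and $S=S(f)$ for some d.c. function $f$;*

(b) *$N$ is admissible, and $S$ is the union of $N$ and countably many simplices of dimension less than $n$;*

(c) *$N=N(f)$ and $S=S(f)$ for some Lipschitz convex function $f$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Theorems 3.2 and 4.5.

Let $S=N\cup\bigcup_jP_j$ be as in (b). The Euclidean distance $\varrho(\cdot,P_j)$ is convex and is $C^1$ outside $P_j$. Near a point $x\in P_j$ it equals the distance to a cone with vertex $x$. So it is semiregular everywhere. It is nondifferentiable at every point of $P_j$, because $P_j$ lies in a hyperplane.

Take a Lipschitz convex $g$ with $N(g)=S(g)=N$, and put
$$f\doteq g+\sum_j2^{-j}\bigl(\varrho(\cdot,P_j)-\varrho(0,P_j)\bigr).$$
The series is semiregular everywhere, so $N(f)=N$. All terms are convex and have summable Lipschitz constants, so $f$ is differentiable exactly where all of them are. Hence $S(f)=S$. □

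## 5. Coincidence of subdifferentials on a residual set

We now turn to spaces which need not be separable.

**Definition 5.1.** A Banach space $X$ has *property* (L) if there is a bounded linear operator $T:Z\to X$ with dense range, where $Z$ is a Banach space whose dual is linearly isometric to a subspace of a Bochner space $L^1(\mu;E)$ with $E$ strictly convex.

Every space $C(K)$, with $K$ compact Hausdorff, has property (L), since its dual is isometric to some $L^1(\mu)$. The spaces $\ell^\infty$ and $L^\infty(\mu)$ are isometric to spaces $C(K)$. For these facts see [5].

**Lemma 5.2.** *Let $E$ be strictly convex and $p,q\in L^1(\mu;E)$. There is $t>0$ with the following property. If $\rho\in L^1(\mu;E)$ and, for each $s\in\mathbb R$, the norm $\|p+sq+\lambda(t-s)\rho\|$ does not depend on $\lambda\in[0,1]$, then $\rho=0$.*

*Proof.* The sets $\{\omega\mid q(\omega)\neq0,\ p(\omega)+tq(\omega)=0\}$, $t>0$, are pairwise disjoint and lie in a set of $\sigma$-finite measure. Choose $t$ for which this set is null.

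Put $a_s\doteq p+sq$ and $b_s\doteq a_s+(t-s)\rho$. The assumption gives $\|a_s+b_s\|=\|a_s\|+\|b_s\|$. For almost every $\omega$, the same equality therefore holds for the vectors $a_s(\omega),b_s(\omega)$, first for all rational $s$ and then for all real $s$. By strict convexity these two vectors lie on a common ray from the origin.

Fix such an $\omega$ with $\rho(\omega)\ne0$. For $s\neq t$ the ray is parallel to $\rho(\omega)$. Hence $a_s(\omega)=\ell(s)\rho(\omega)$ for a real affine function $\ell$, and the numbers $\ell(s)$ and $\ell(s)+t-s$ never have opposite signs. At least one of these two affine functions is nonconstant, so it changes sign at some $s_0$. The other must vanish at $s_0$ as well. Thus $s_0=t$ and $\ell(t)=0$.

We have shown that $p+tq=0$ almost everywhere on $\{\rho\neq0\}$. By the choice of $t$, also $p=q=0$ almost everywhere on this set. Taking $s=0$, we obtain $\|p\|=\|p+t\rho\|=\|p\|+t\|\rho\|$. So $\rho=0$. □

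**Theorem 5.3.** *Let $X$ have property* (L)*, and let $f=f_1-f_2$, where $f_1,f_2$ are continuous convex functions on $X$. Then $\partial_Cf(x)=\partial_{MP}f(x)$ for all $x$ in a dense $G_\delta$ subset of $X$.*

*Proof.* Recall that a *cusco* is a norm-to-weak\* upper semicontinuous map with nonempty weak\* compact convex values. The map $x\mapsto\partial f_1(x)\times\partial f_2(x)$ is a locally bounded cusco, so it contains a minimal cusco $\Theta$ (see [10, Section 7]).

Suppose that $U\subset X$ is open and that a weak\* open half-space $W$ meets $\Theta(U)$. Then $\Theta(U')\subset W$ for some nonempty open $U'\subset U$. Indeed, otherwise no $\Theta(x)$ with $x\in U$ is contained in $W$, and deleting $U\times W$ from the graph gives a smaller cusco.

We first select the residual set, by a standard argument for minimal maps (compare [12]). For $s\in\mathbb R$ put $\nu_s(p,q)\doteq\|T^*(p+sq)\|$. Let $U$ be a nonempty open set with $\Theta(U)$ bounded, let $\alpha\doteq\sup\nu_s(\Theta(U))$, and let $\varepsilon>0$. For some $z$ in the unit ball of $Z$, the half-space
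$$\{(p,q)\mid\langle p+sq,Tz\rangle>\alpha-\varepsilon\}$$
meets $\Theta(U)$. Hence $\alpha-\varepsilon<\nu_s\leqslant\alpha$ on $\Theta(U')$ for some nonempty open $U'\subset U$. Thus the oscillation of $\nu_s$ on $\Theta(x)$ is at most $\varepsilon$ for all $x$ in a dense open set. Intersecting over rational $s$ and $\varepsilon$, and using continuity in $s$, we obtain a dense $G_\delta$ set of points $x$ such that
$$\nu_s\text{ is constant on }\Theta(x)\quad\forall s\in\mathbb R.\tag{7}$$
Fix such an $x$ and a direction $u\in X$.

On each line parallel to $u$, both $f_1$ and $f_2$ have two-sided derivatives outside a countable set. At a point $y$ where they do, $f'(y,u)=\langle p-q,u\rangle$ for all $(p,q)\in\Theta(y)$. Integrating along these lines and using the upper semicontinuity of $\Theta$, we get
$$D_Cf(x)(u)\leqslant\max\{\langle p-q,u\rangle\mid(p,q)\in\Theta(x)\}.\tag{8}$$
It therefore suffices to show that $\Theta(x)$ equals its weak\* compact convex subset
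$$\Theta_0\doteq\{(p,q)\in\Theta(x)\mid\langle p-q,u\rangle\leqslant D_{MP}f(x)(u)\}.$$

Put $g_i\doteq f_i'(x,\cdot)$. The points $w$ at which both $g_1$ and $g_2$ have two-sided derivatives in the direction $u$ are dense in $X$. For such a $w$, choose $(p_k,q_k)\in\Theta(x+w/k)$ and a weak\* cluster point $(p,q)\in\Theta(x)$. By convexity $\langle p_k,w\rangle\geqslant g_1(w)$, while $p\leqslant g_1$. So $\langle p,w\rangle=g_1(w)$ and $p\in\partial g_1(w)$. In the same way $\langle q,w\rangle=g_2(w)$ and $q\in\partial g_2(w)$. By (1),
$$\langle p-q,u\rangle=\lim_{\lambda\downarrow0}\bigl(f_x(w/\lambda+u)-f_x(w/\lambda)\bigr)\leqslant D_{MP}f(x)(u),$$
that is, $(p,q)\in\Theta_0$.

It follows that, for $t>0$, the support function of $\{p+tq\mid(p,q)\in\Theta_0\}$ equals $g_1+tg_2$ on a dense set, hence everywhere. Therefore
$$\{p+tq\mid(p,q)\in\Theta_0\}=\partial f_1(x)+t\,\partial f_2(x)\qquad\forall t>0.\tag{9}$$

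Now let $(p,q)\in\Theta(x)$ be arbitrary, and choose $t$ by Lemma 5.2 for $T^*p$ and $T^*q$. By (9), there is $\rho\in X^*$ with $(p+t\rho,q-\rho)\in\Theta_0$. The segment joining this pair to $(p,q)$ lies in $\Theta(x)$. By (7), the norm $\|T^*(p+sq+\lambda(t-s)\rho)\|$ does not depend on $\lambda\in[0,1]$. Lemma 5.2 gives $T^*\rho=0$, and so $\rho=0$ because $T$ has dense range.

Thus $\Theta(x)=\Theta_0$, and (8) gives $D_Cf(x)(u)\leqslant D_{MP}f(x)(u)$. The opposite inequality always holds. □

## 6. Examples in infinite-dimensional spaces

**Example 6.1.** *On every infinite-dimensional Banach space there is a Lipschitz convex function $f$ for which $N(f)$ is not $F_\sigma$.*

Take a normalized basic sequence $(e_k)_{k\geqslant0}$, and extend its coordinate functionals to a bounded sequence $e_k^*\in X^*$. Put
$$f(x)\doteq\sup_{k\geqslant0}\langle e_k^*,x\rangle,\qquad x_A\doteq-\sum_{k\in A}2^{-k}e_k\quad(A\subset\{1,2,\dots\}).$$
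The points $x_A$ form a Cantor set $P$. If $A$ is finite, then $f(x_A+v)=\sup_{k\notin A}\langle e_k^*,v\rangle$ for small $v$, so $f$ is semiregular at $x_A$.

Let $A$ be infinite and $x=x_A$. For $k\in A$ put $z_k\doteq x+2^{1-k}e_k$. Near $z_k$ we have $f=e_k^*$, so $f'(z_k,e_0)=0$. But $f_x(z_k-x+\lambda e_0)=\lambda$ for $\lambda\geqslant0$. Hence $\varphi_x'(z_k,e_0)=-1$, and (2) fails.

So $P\setminus N(f)$ is countable and dense in $P$. By Baire's theorem $N(f)$ is not $F_\sigma$. Thus Theorem 3.2(a) holds only in finite-dimensional spaces.

**Example 6.2.** *If $X$ contains an isomorphic copy of $\ell^1(\Gamma)$ with $\Gamma$ uncountable, then there is a Lipschitz convex function on $X$ which is nowhere semiregular. There is also a d.c. function such that, in every representation as a difference of continuous convex functions, both terms are nowhere semiregular.* This applies to $\ell^\infty$ and $L^\infty[0,1]$.

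On $\mathbb R^2$ consider the following variant of Ivanov's function:
$$\psi(r,s)\doteq\tfrac12\max\{r+\sqrt{1+s^2}-1,\,0\}.$$
It satisfies the assumptions on $g$ in Lemma 2.2 with $x=0$, $v=(0,1)$, $e=(1,0)$. Its conjugate satisfies $\psi^*\geqslant\psi^*(0)=0$, and the domain $Q$ of $\psi^*$ lies in $[-\frac12,\frac12]^2$.

Let $\Omega\doteq(\{-1,1\}^2)^\Gamma$, with the uniform product probability $\mu$ and coordinates $\xi_\gamma=(\xi_{\gamma,1},\xi_{\gamma,2})$. Choose vectors $e_{\gamma,i}\in X$ equivalent to the unit basis of $\ell^1(\Gamma\times\{1,2\})$. The space $L^\infty(\mu)$ is injective [5], so the map $e_{\gamma,i}\mapsto\xi_{\gamma,i}$ extends to a bounded operator $T:X\to L^\infty(\mu)$. This device is classical; compare [9].

For a finitely supported family $a\in Q^\Gamma$, the Riesz product $R_a\doteq\prod_\gamma(1+\langle a_\gamma,\xi_\gamma\rangle)$ is a probability density. Therefore
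$$f(x)\doteq\sup_a\Bigl(\int_\Omega(Tx)R_a\,d\mu-\sum_\gamma\psi^*(a_\gamma)\Bigr)$$
is a finite Lipschitz convex function.

Fix $x\in X$. The function $Tx$ depends on only countably many coordinates. Let $\gamma$ be any other coordinate. Then $\int(Tx)R_a\,d\mu$ does not depend on $a_\gamma$, while $\int\langle v,\xi_\gamma\rangle R_a\,d\mu=\langle v,a_\gamma\rangle$ for $v\in\mathbb R^2$. The supremum splits, and we obtain
$$f(x+v_1e_{\gamma,1}+v_2e_{\gamma,2})=f(x)+\psi(v_1,v_2).\tag{10}$$
Since $\psi$ is not semiregular at $0$, the function $f$ is not semiregular at $x$.

For the second assertion, split $\Gamma$ into two uncountable parts $\Gamma_1,\Gamma_2$. Define $f^{(i)}$ as above, using only families supported in $\Gamma_i$. This function is constant in the directions $e_{\gamma,1},e_{\gamma,2}$ for $\gamma\notin\Gamma_i$. By (10), through each point there passes a plane on which $f^{(1)}-f^{(2)}$ equals $\psi$ plus a constant, and another on which it equals $-\psi$ plus a constant.

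Suppose that $f^{(1)}-f^{(2)}=f_1-f_2$ with $f_1,f_2$ continuous and convex. Then $f_1$ on the first plane and $f_2$ on the second are sums of $\psi$ and a convex function. By Lemma 2.2, neither is semiregular at the given point.

**Example 6.3.** *If $\ell^1(\Gamma)$, with $\Gamma$ uncountable, is a quotient of $X$, then there is an everywhere Gateaux differentiable d.c. function $f$ on $X$ with $\partial_Cf(x)\ne\partial_{MP}f(x)$ for every $x$.*

First let $X=\ell^1(\Gamma\times\{1,2\})$, and write $x=(r_\gamma,s_\gamma)_{\gamma\in\Gamma}$. For $M>0$ put
$$\psi_\pm(r,s)\doteq\sqrt{(r\pm Ms^2)^2+s^4}+Ms^2.$$
These functions are convex, being the suprema of $ar+(M\pm aM+b)s^2$ over $a^2+b^2\leqslant1$, $b\geqslant0$. Also $0\leqslant\psi_\pm\leqslant|r|+(2M+1)s^2$. Hence $f_\pm(x)\doteq\sum_\gamma\psi_\pm(r_\gamma,s_\gamma)$ are continuous convex functions. Let $f\doteq f_+-f_-$.

The function $\chi\doteq\psi_+-\psi_-$ is locally Lipschitz and is smooth outside the origin. Since $|\chi|\leqslant2Ms^2$, it has zero derivative at the origin. By dominated convergence $f$ is Gateaux differentiable everywhere, so $\partial_{MP}f(x)=\{f'(x)\}$.

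Given $x$, choose $\gamma$ with $r_\gamma=s_\gamma=0$, and let $u,u'$ be the unit vectors of these two coordinates. For every $s\neq0$,
$$f'(x+su',u)=\frac{\partial\chi}{\partial r}(0,s)=\frac{2M}{\sqrt{M^2+1}}.$$
Consequently
$$D_{MP}f(x)(u)=0,\qquad D_Cf(x)(u)\geqslant\frac{2M}{\sqrt{M^2+1}}.$$
As $M\to\infty$, this lower bound approaches the general upper bound $f_+'(x,u)+f_-'(x,-u)=2$.

For a general $X$, compose $f$ with the quotient map and replace $u,u'$ by any preimages. This covers the space of finite signed Borel measures on $[0,1]$, which maps onto $\ell^1([0,1])$ by taking atoms.

**Corollary 6.4.** *Let $X$ be a space $C(K)$ or $L^p(\mu)$, $1\leqslant p\leqslant\infty$. If $X=L^1(\mu)$ and there are uncountably many disjoint sets of finite positive measure, then some d.c. function on $X$ has different Clarke and Michel–Penot subdifferentials at every point. In all other cases these subdifferentials coincide on a residual set for every d.c. function on $X$.*

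*Proof.* In the first case, integration over the disjoint sets maps $X$ onto $\ell^1(\Gamma)$, and Example 6.3 applies.

In the other cases we check property (L) and use Theorem 5.3. For $C(K)$ and $L^\infty(\mu)$ the property was noted after Definition 5.1. For $1<p<\infty$ take $Z=X$, $E=X^*$ and a one-point measure space.

For $p=1$, a maximal disjoint family $\{A_k\}$ of sets of finite positive measure is countable. Every integrable function vanishes almost everywhere outside its union. So multiplication by $\sum_k2^{-k}\mu(A_k)^{-1}\mathbf 1_{A_k}$ maps $L^\infty(\mu)$ onto a dense subspace of $L^1(\mu)$. □

**Remark.** By Example 6.2, in $L^\infty[0,1]$ no choice of the convex components need produce a single point where one of them is differentiable or semiregular. Theorem 5.3 shows that formula (1) nevertheless gives the Clarke derivative on a residual set. Two questions are not settled here: the description of the sets $N(f)$ which are not $F_\sigma$ in infinite dimensions, and the description of all Banach spaces in which the conclusion of Theorem 5.3 holds.
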